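# The order of Jarratt's method for almost every Urysohn equation with a nonsmooth kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** If only the first derivative of an operator is Lipschitz continuous, the order of Jarratt's method can drop from four to two. We show that for Urysohn integral equations on a $d$-dimensional cube this loss is exceptional. Suppose that the kernel and its first derivative in the unknown are continuous. Then, for almost every continuous right-hand side in the sense of prevalence, the method converges locally to every solution with R-order at least four. For kernels that are smooth in the free variable and have smoothness $s\ge1$ in the unknown, we also treat more regular data. The order guaranteed for almost every $H$-Hölder right-hand side, $0<H\le1$, is exactly $\min\{4,s+d/(2H)\}$. For $s\geq 2$ and almost every $C^\infty$ right-hand side it is exactly $\min\{4,s+d/2\}$.

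**Keywords:** Jarratt's method; local convergence; R-order; Urysohn equation; prevalence

**Classification:** 65J15, 45G10, 28C20

## 1. Introduction

Let $\Omega=[0,1]^d$ and $\mathbf X=C(\Omega)$. Given $f\in\mathbf X$, we want to approximate a solution $u^\star$ of the Urysohn equation

$$\mathcal F(u):=u-f-\mathcal K(u)=0,\qquad \mathcal K(u)(x)=\int_\Omega k(x,t,u(t))\,dt. \tag{1.1}$$

Hammerstein equations, Volterra equations and semilinear two-point boundary value problems can be written in this form. We use Jarratt's method [12],

$$\begin{cases} y_n=u_n-\mathcal F'(u_n)^{-1}\mathcal F(u_n),\\ z_n=u_n+\frac23(y_n-u_n),\\ B_n=\frac32\mathcal F'(z_n)-\frac12\mathcal F'(u_n),\\ u_{n+1}=y_n-\frac34B_n^{-1}(\mathcal F'(z_n)-\mathcal F'(u_n))(y_n-u_n).\end{cases}\tag{1.2}$$

It is the fourth-order member, $\alpha=1$, of the family studied by Argyros, González and Khattri [1].

Proofs of order four for Jarratt-type methods, such as that of Ezquerro and Hernández [7], assume a Lipschitz continuous third derivative. In [1], and in similar work on other methods such as [15], only the first derivative is used. This covers more equations, but the error estimate of [1] is quadratic. No general theorem can do better. For instance, let

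$$g_s(y)=\sum_{j\ge1}j^{-2}2^{-js}\cos(2^jy). \tag{1.3}$$

Then $g_2'$ is Lipschitz, and the method has worst-case order two at every simple root of the scalar equation $y-g_2(y)=f$ (Example 3.2).

We prove that for almost every equation (1.1) the higher derivatives can be dropped with no loss of order. Three definitions are needed.

*Kernels.* Put $\Lambda^0=C_b(\mathbb R)$ and $\Lambda^1=C_b^1(\mathbb R)$. For $s=l+\vartheta>1$, with $l$ an integer and $0<\vartheta\le1$, put $\Lambda^s=C_b^{l,\vartheta}(\mathbb R)$. Thus $s=2$ means a Lipschitz first derivative. We use the same convention for maps of class $\Lambda^s$ between Banach spaces. Let $\mathbf Y^{p,s}$ consist of the functions $\psi(t,y)$ that are measurable in $t$ and satisfy

$$|\psi|_{p,s}:=\Big(\int_\Omega\|\psi(t,\cdot)\|_{\Lambda^s}^p\,dt\Big)^{1/p}<\infty .$$

Writing $k_x=k(x,\cdot,\cdot)$, we consider the following conditions.

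- $(\mathbf K_0)$: $x\mapsto k_x$ is continuous from $\Omega$ to $\mathbf Y^{1,0}$.
- $(\mathbf K_1)$: $x\mapsto k_x$ is continuous from $\Omega$ to $\mathbf Y^{1,1}$.
- $(\mathbf K_{s,m})$: as a map into $\mathbf Y^{2,s}$, $x\mapsto k_x$ has Hölder continuous derivatives up to order $m$. Here $s\ge1$ and $m\in\{1,2,\dots,\infty\}$.

The last condition implies $(\mathbf K_1)$. Boundedness in $y$ is only a convenience (Remarks 2.8).

*Almost every.* A Borel subset $S$ of a complete metric vector space is *shy* if there is a random element $W$ with compactly supported law such that $\mathbb P(f+W\in S)=0$ for all $f$. Subsets of such sets are also called shy. Countable unions of shy sets are shy, and shy sets have empty interior. In finite dimensions they are the Lebesgue null sets [4], [11]. "Almost every" means outside a shy set, which may depend on the kernel.

*Order.* A solution $u^\star$ is *regular* if $\mathcal F'(u^\star)$ is invertible on $\mathbf X$. The method has *order at least $p$ at $u^\star$* if it converges to $u^\star$ from all points of some ball of $\mathbf X$ around $u^\star$, and every sequence (1.2) converging to $u^\star$ satisfies

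$$\liminf_{n\to\infty}\big|\log\|u_n-u^\star\|_\infty\big|^{1/n}\ge p .$$

The order at $u^\star$ is the largest such $p$.

Theorems 2.5 and 2.7 give the following orders at every solution.

| Kernel | For almost every $f$ in | Order at least |
|---|---|---|
| $(\mathbf K_1)$ | $C(\Omega)$ | $4$ |
| $(\mathbf K_{s,\infty})$, $s\ge1$ | $C^{0,H}(\Omega)$, $0<H\le1$ | $\min\{4,\ s+d/(2H)\}$ |
| $(\mathbf K_{s,\infty})$, $s\ge2$ | $C^\infty(\Omega)$ | $\min\{4,\ s+d/2\}$ |

None of these numbers can be increased. The first line comes from a fact that does not involve the method: even under $(\mathbf K_0)$, the map $v\mapsto\mathcal K(f+v)$ is infinitely differentiable on a suitable Banach space for almost every $f$ (Theorem 2.2).

The idea that integration along an irregular function smooths a nonlinearity comes from the theory of occupation densities [9] and of regularization by noise [3], [5]. The closest results are those of Galeati and Gubinelli [8] and Harang and Perkowski [10]. They obtain smooth flows for differential equations perturbed by, respectively, almost every continuous path and certain Gaussian paths. For the corresponding Volterra kernels, Theorem 2.2(a) is essentially their observation. They use nonlinear Young integration, which needs Hölder exponents; a two-parameter version is in [2]. The argument below works in every dimension, and part (a) allows any modulus of continuity. In numerical analysis, D. and G. Wachsmuth [18] use a nonvanishing gradient to differentiate the signum function and obtain superlinear convergence of Newton's method. To our knowledge, the orders in the table and their optimality are new.

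Section 2 contains the convergence theorems. The examples in Section 3 prove optimality.

## 2. Local convergence analysis

We attach to the kernel a Banach space $\mathbf E\subset\mathbf X$ and a subset $\Psi$ of a space $\mathbf Y$. Under $(\mathbf K_s)$, $s\in\{0,1\}$, let $\mathbf Y=\mathbf Y^{1,s}$ and

$$\omega(r)=r+\sup_{|x-x'|\le r}|k_x-k_{x'}|_{1,s},\qquad \|v\|_{\mathbf E}=\|v\|_\infty+\sup_{x\ne x'}\frac{|v(x)-v(x')|}{\sqrt{\omega(|x-x'|)}}.$$

Let $\Psi$ consist of all $k_x$ and all $(k_x-k_{x'})/\sqrt{\omega(|x-x'|)}$. These quotients tend to zero uniformly as $|x-x'|\to0$, so $\Psi$ is totally bounded in $\mathbf Y$.

Under $(\mathbf K_{s,m})$ with $m<\infty$, let $\mathbf Y=\mathbf Y^{2,s}$, $\mathbf E=C^m(\Omega)$ and $\Psi=\{\partial_x^\mu k_x:x\in\Omega,\ |\mu|\le m\}$. Again $\Psi$ is totally bounded.

In both cases $\mathbf E$ contains the constants, embeds compactly in $\mathbf X$, and satisfies $\|vw\|_{\mathbf E}\le C\|v\|_{\mathbf E}\|w\|_{\mathbf E}$. For each bounded linear functional $L$ on $\mathbf Y$,

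$$\|x\mapsto L(k_x)\|_{\mathbf E}\le C\sup_{\psi\in\Psi}|L(\psi)|. \tag{2.1}$$

Put $I_\psi(u)=\int_\Omega\psi(t,u(t))\,dt$. By (2.1), $\mathcal K$ maps $\mathbf X$ into a bounded subset of $\mathbf E$. If $s\ge1$, dominated convergence gives

$$\int_\Omega\sup_{|y|\le r}|\partial_y\psi(t,u(t)+y)-\partial_y\psi(t,u(t))|\,dt\to0\qquad(r\to0),$$

uniformly on the totally bounded set $\Psi$. Hence $\mathcal K:\mathbf X\to\mathbf E$ is continuously differentiable. If $s\ge2$, its derivative is Lipschitz.

Next we decompose the kernel in the variable $y$. Take a real even Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $S_j$ be convolution in $y$ with $2^j\varphi(2^j\cdot)$. Put $\psi_0=S_0\psi$, $\psi_j=(S_j-S_{j-1})\psi$ and $\psi_j^{(l)}=\partial_y^l\psi_j$. The standard Littlewood–Paley bound is

$$\sup_y|\psi_j^{(l)}(t,y)|\le C_l\,2^{j(l-s)}\|\psi(t,\cdot)\|_{\Lambda^s}. \tag{2.2}$$

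Let $\mathcal K_j$ be the operator with kernel $(k_x)_j$. By (2.1), (2.2) and Taylor's formula, $\mathcal K_j:\mathbf X\to\mathbf E$ has bounded derivatives of all orders, given by

$$\mathcal K_j^{(l)}(u)[w_1,\dots,w_l](x)=\int_\Omega (k_x)_j^{(l)}(t,u(t))\,w_1(t)\cdots w_l(t)\,dt. \tag{2.3}$$

Dominated convergence gives $\sum_j\mathcal K_j(u)(x)=\mathcal K(u)(x)$. We say that $\theta\in\mathbf Y^{1,0}$ has *level* $j\ge1$ if the Fourier transform of each $\theta(t,\cdot)$ is supported in $\{2^{j-1}\le|\xi|\le2^{j+1}\}$. Constants denoted by $C$ never depend on $j$.

Fix $\phi\in C_c^\infty((-1,1)^d)$ with $\phi=1$ on $[-\frac12,\frac12]^d$. For $a>0$ and $M\in\mathbb N$ define

$$W_{a,M}(t)=a\sum_{q\in\{0,\dots,M\}^d}\xi_q\,\phi(Mt-q),$$

where the $\xi_q$ are independent and have a fixed smooth density supported in $[-1,1]$. Then $\|W_{a,M}\|_\infty\le Ca$ and $\|W_{a,M}\|_{C^{0,H}}\le CaM^H$.

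**Lemma 2.1.** *Let $\theta$ have level $j$, let $u\in\mathbf X$, and put $J=I_\theta(u+W_{a,M})$. For all $N\in\mathbb N$ and $r>0$,*

$$|\mathbb EJ|\le C_N(2^ja)^{-N}|\theta|_{1,0},\qquad \mathbb P(|J-\mathbb EJ|>r)\le2\exp\Big(-\frac{r^2}{2V_M(\theta)}\Big).$$

*Here $V_M(\theta)$ is independent of $u$ and $a$, tends to zero as $M\to\infty$, and is at most $CM^{-d}|\theta|_{2,0}^2$.*

**Proof.** Put $b(t)=\sup_y|\theta(t,y)|$. By the condition on its spectrum, $\theta(t,\cdot)$ is the $N$-th derivative of a function bounded by $C_N2^{-jN}b(t)$. For each $t$ there is a $q$ with $\phi(Mt-q)=1$. Integrating by parts $N$ times in $\xi_q$ gives the first bound.

Let $D_q=\{t\in\Omega:|Mt-q|_\infty<1\}$. Changing $\xi_q$ changes $J$ by at most $2\int_{D_q}b$. The bounded differences inequality [14] gives the second bound with $V_M(\theta)=\sum_q(\int_{D_q}b)^2$. The sets $D_q$ overlap at most $2^d$ times, so $V_M(\theta)\le2^d\|b\|_1\max_q\int_{D_q}b\to0$. The Cauchy–Schwarz inequality gives the last claim. $\square$

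**Theorem 2.2.**

(a) *Suppose $(\mathbf K_0)$ or $(\mathbf K_1)$. For almost every $f\in C(\Omega)$, the map $v\mapsto\mathcal K(f+v)$ is infinitely differentiable from $\mathbf E$ to $\mathbf E$, and each derivative is bounded on bounded sets.*

(b) *Suppose $(\mathbf K_{s,m})$ with $d/2<m<\infty$. Let $0<H\le1$ and $1<\sigma<s+\frac d2(\frac1H-\frac1m)$. For almost every $f\in C^{0,H}(\Omega)$, this map is of class $\Lambda^\sigma$ on every ball of $\mathbf E$.*

**Proof.** It is enough to consider noninteger $\sigma$. For $j\ge1$ and $l\ge0$, let $\Theta_{j,l}$ be the set of functions

$$\theta(t,y)=\psi_j^{(l)}(t,y+v(t))\,w(t),\qquad\psi\in\Psi,\quad\|v\|_{\mathbf E}\le j,\quad\|w\|_{\mathbf E}\le1.$$

They have level $j$. The function $Z_{j,l}(f)=\sup_{\theta\in\Theta_{j,l}}|I_\theta(f)|$ is Lipschitz on $\mathbf X$, so the condition

$$\sum_j2^{j(\sigma-l)}Z_{j,l}(f)<\infty\quad\text{for every }l \tag{2.4}$$

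defines a Borel set.

Suppose that (2.4) holds. By (2.1) and (2.3), $\|\mathcal K_j^{(l)}(f+v)\|\le C_lZ_{j,l}(f)$ for $\|v\|_{\mathbf E}\le j$, in the norm of multilinear maps on $\mathbf E$. On each ball of $\mathbf E$ we therefore have $\|\mathcal K_j^{(l)}(f+v)\|\le C_l2^{j(l-\sigma)}$. So $\sum_j\mathcal K_j(f+\cdot)$ converges uniformly there, together with its derivatives of order less than $\sigma$. For $l=\lfloor\sigma\rfloor$, the increment of the $l$-th derivative is at most

$$C\sum_j2^{j(l-\sigma)}\min\{1,2^j\|v-v'\|_{\mathbf E}\}\le C\|v-v'\|_{\mathbf E}^{\sigma-l}.$$

It remains to prove (2.4) for almost every $f$, and in case (a) for all $\sigma$.

Let $p=1$ in case (a) and $p=2$ in case (b), and put $A=2^{j(l-s)}$. If $\theta,\tilde\theta$ come from $(\psi,v,w)$ and $(\tilde\psi,\tilde v,\tilde w)$, then (2.2) gives

$$|\theta|_{p,0}\le C_lA,\qquad|\theta-\tilde\theta|_{p,0}\le C_lA\big(|\psi-\tilde\psi|_{p,s}+2^j\|v-\tilde v\|_\infty+\|w-\tilde w\|_\infty\big). \tag{2.5}$$

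We shall use $W=\sum_{j\ge1}W_j$, where the terms $W_j=W_{a_j,M_j}$ are independent.

(a) Take $a_j=2^{-j/2}$. Whatever the $M_j$ are, the series converges uniformly in $t$ and in its coefficients. Hence the law of $W$ has compact support in $\mathbf X$.

By (2.5), $\Theta_{j,l}$ contains a finite $2^{-j^2}$-net for $|\cdot|_{1,0}$. By Lemma 2.1, we can choose $M_j$ so large that the sum of $\mathbb E|J-\mathbb EJ|$ over the elements of the nets with $l\le j$ is at most $2^{-j^2}$, for every $u\in\mathbf X$. Since $|I_\theta-I_{\tilde\theta}|\le|\theta-\tilde\theta|_{1,0}$, we get

$$\mathbb E\,Z_{j,l}(u+W_j)\le2\cdot2^{-j^2}+C_{l,N}2^{jl-jN/2}\qquad(l\le j).$$

Given any $f$, condition on the other terms of $W$ and take $u=f+W-W_j$. Since $N$ is arbitrary, each sum in (2.4) for $f+W$ has finite expectation. Thus $f+W$ almost surely satisfies (2.4) for all $\sigma$.

(b) For small $\varepsilon>0$, take $a_j=2^{-j(1-\varepsilon)}$ and $M_j=\lceil2^{j(1-2\varepsilon)/H}\rceil$. Then $\|W_j\|_{C^{0,H}}\le C2^{-j\varepsilon}$, so the law of $W$ has compact support in $C^{0,H}(\Omega)$.

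The unit ball of $C^m(\Omega)$ is covered by $\exp(Cr^{-d/m})$ balls of $\mathbf X$ of radius $r$ [17, Theorem 2.7.1]. The covering numbers of $\Psi$ grow polynomially, because $\Psi$ is a finite union of Hölder images of $\Omega$. By (2.5), the number $\mathsf n(r)$ of $|\cdot|_{2,0}$-balls of radius $Ar$ needed to cover $\Theta_{j,l}$ satisfies

$$\log\mathsf n(r)\le C_l(j2^j/r)^{d/m}\qquad(0<r\le C_l).$$

By Lemma 2.1, the centered process $\theta\mapsto I_\theta(u+W_j)-\mathbb EI_\theta(u+W_j)$ is subgaussian for the metric $CM_j^{-d/2}|\theta-\tilde\theta|_{2,0}$. It vanishes at $\theta=0$. Dudley's inequality [17, Corollary 2.2.8] bounds the expected supremum of its modulus by

$$CAM_j^{-d/2}\int_0^{C_l}\sqrt{\log\mathsf n(r)}\,dr\le C_lAM_j^{-d/2}(j2^j)^{d/(2m)}.$$

The integral converges because $m>d/2$. Adding the bound for the means, we obtain, uniformly in $u$,

$$\mathbb E\,Z_{j,l}(u+W_j)\le C_{l,N}2^{j(l-s)}\Big(2^{-j(1-2\varepsilon)d/(2H)}(j2^j)^{d/(2m)}+2^{-j\varepsilon N}\Big).$$

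Choose $\varepsilon$ small and then $N$ large. As in (a), $f+W$ almost surely satisfies (2.4). $\square$

To use this theorem we need the error of one step of (1.2).

**Lemma 2.3.** *Let $F$ be a $C^1$ map between Banach spaces, with $F(u^\star)=0$ and $F'(u^\star)$ invertible. Let $u=u^\star+e$, where $h=\|e\|$ is small. Then one step of (1.2) for $F$ is defined. Denote its points by $u^\star+\eta$, $z$ and $u^\star+e_+$, and put $\bar z=u^\star+e/3$. Then $Be_+=Q+T$, where*

$$\begin{aligned}Q&=\big(\tfrac14F'(u)+\tfrac34F'(\bar z)\big)e-\big(F(u)-F(u^\star)\big),\\ T&=\tfrac34\big(F'(z)-F'(\bar z)\big)e+\tfrac34\big(F'(z)-F'(u)\big)\eta,\end{aligned}\tag{2.6}$$

*and $e_+=o(h)$. If $F$ is of class $\Lambda^\sigma$ near $u^\star$, $1<\sigma\le4$, then*

$$Q=O(h^\sigma),\qquad T=O(h^\tau),\qquad \tau=\min\{\sigma+(\sigma-1)^2,\ \sigma+1,\ 4\}.$$

*In particular, $e_+=O(h^\sigma)$.*

**Proof.** The operators $F'(u)$ and $B$ tend to $F'(u^\star)$ as $h\to0$, so the step is defined. Put $D=F'(z)-F'(u)$. We have $F'(u)\eta=F'(u)e-F(u)$, $B=F'(u)+\frac32D$ and $Be_+=B\eta-\frac34D(\eta-e)$. These give (2.6). Continuity of $F'$ shows that $\eta$, $Q$ and $T$ are $o(h)$.

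The term $Q$ is the error of the quadrature rule with nodes $\frac13,1$ and weights $\frac34,\frac14$, applied to $r\mapsto F'(u^\star+re)e$ on $[0,1]$. This rule is exact for quadratic polynomials. The integrand differs from such a polynomial by $O(h^\sigma)$, so $Q=O(h^\sigma)$.

Note that $z-\bar z=\frac23\eta$ and $z-u=\frac23(\eta-e)$. If $\sigma\le2$, then $\eta=O(h^\sigma)$, and $T=O(h^{1+\sigma(\sigma-1)}+h^{2\sigma-1})=O(h^\tau)$. If $\sigma>2$, then $\eta=O(h^2)$, and with the symmetric map $P=F''(u^\star)$ we get

$$T=\tfrac12P(\eta,e)+\tfrac12P(\eta-e,\eta)+O(h^\tau)=\tfrac12P(\eta,\eta)+O(h^\tau)=O(h^\tau).\qquad\square$$

Write $G=I-\mathcal K$. The first part of the next lemma is a form of the Sard–Smale theorem for prevalence; compare [13].

**Lemma 2.4.** *Suppose $(\mathbf K_1)$, or $(\mathbf K_{s,m})$ with $m<\infty$.*

(a) *For almost every $f$ in any one of $C(\Omega)$, $C^{0,H}(\Omega)$ and $C^\infty(\Omega)$, all solutions of (1.1) are regular.*

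(b) *Method (1.2) converges locally in $\mathbf X$ to every regular solution $u^\star$, and $\|e_+\|_{\mathbf E}\le C\|e\|_\infty$. The operator $\mathcal F'(u^\star)$ is invertible on $\mathbf E$. For small $e\in\mathbf E$, the step coincides with the step for $\mathcal F(u^\star+\cdot):\mathbf E\to\mathbf E$.*

**Proof.** (a) Let $\bar u$ be a critical point of $G$. Since $G'(\bar u)$ is Fredholm of index zero, there is a finite-dimensional space $V$ of polynomials such that $V+G'(u)\mathbf X=\mathbf X$ for all $u$ in an open ball $U$ around $\bar u$. For every $f$, the set

$$\{(u,p)\in U\times V:G(u)=f+p\}$$

is a separable $C^1$ manifold of dimension $\dim V$. Its projection to $V$ is critical exactly where $G'(u)$ is singular. By Sard's theorem, the critical values of $G|_U$ meet each translate of $V$ in a null set.

The critical values coming from a smaller closed ball form a closed set, because $\mathcal K$ is compact. Its intersection with each of the three spaces is therefore shy. Countably many such balls cover the critical points.

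(b) Local convergence follows from Lemma 2.3. The identity part of $\mathcal F$ cancels in (2.6). Since $\mathcal K:\mathbf X\to\mathbf E$ is $C^1$, we get $\|Be_+\|_{\mathbf E}\le C\|e\|_\infty$. The operators $I-B$ are uniformly bounded from $\mathbf X$ to $\mathbf E$, so the same estimate holds for $e_+=Be_++(I-B)e_+$.

Finally, if $S:\mathbf X\to\mathbf E$ is bounded and $I-S$ is invertible on $\mathbf X$, then $(I-S)^{-1}=I+S(I-S)^{-1}$ is bounded on $\mathbf E$. This applies to $\mathcal F'(u^\star)$, $\mathcal F'(u)$ and $B$, and proves the remaining claims. $\square$

We can now prove the main result.

**Theorem 2.5.**

(a) *Suppose $(\mathbf K_1)$. For almost every $f\in C(\Omega)$, every solution $u^\star$ of (1.1) is regular, and method (1.2) has order at least four at $u^\star$. Every sequence (1.2) converging to $u^\star$ satisfies, for large $n$,*

$$\|u_{n+1}-u^\star\|_{\mathbf E}\le C\|u_n-u^\star\|_{\mathbf E}^4 .$$

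(b) *Suppose $(\mathbf K_{s,m})$ with $d/2<m\le\infty$, and let $0<H\le1$. For almost every $f\in C^{0,H}(\Omega)$, every solution is regular, and the order there is at least*

$$\min\Big\{4,\ s+\frac d2\Big(\frac1H-\frac1m\Big)\Big\}.$$

**Proof.** Exclude the shy sets of Theorem 2.2 and Lemma 2.4(a). Since $u^\star-f=\mathcal K(u^\star)\in\mathbf E$, the map $\mathcal F(u^\star+\cdot)$ has on $\mathbf E$ the smoothness given by Theorem 2.2. If $u_n\to u^\star$ in $\mathbf X$, then $u_n-u^\star\to0$ in $\mathbf E$ by Lemma 2.4(b). Lemma 2.3, applied in $\mathbf E$, proves (a).

For (b), it gives order at least $\min\{4,\sigma\}$ for each $\sigma$ allowed in Theorem 2.2(b). Let $\sigma$ increase to its upper limit along a sequence, and exclude the countably many shy sets. If $m=\infty$, use a sufficiently large finite $m$ for each $\sigma$. If the upper limit is $1$, local convergence already gives the claim. $\square$

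For $C^\infty$ data, rough perturbations are not available. We average over $d+1$ polynomials instead. The next lemma is a curved version of the classical $L^2$ smoothing of the Radon transform. It is proved by the usual $TT^*$ argument [16, Chapter IX].

**Lemma 2.6.** *Suppose $(\mathbf K_{s,\infty})$, and let $G'(\bar u)$ be invertible. There are a closed ball $U\subset\mathbf X$ around $\bar u$, a number $\rho>0$ and linearly independent polynomials $p_0,\dots,p_d$ with the following property. For $u\in U$, put $u_a=G^{-1}(G(u)+\sum a_ip_i)$, where $G^{-1}$ is the local inverse near $\bar u$. Then, for every $j\geq1$ and every $\theta$ of level $j$,*

$$\int_{|a|\le\rho}|I_\theta(u_a)|^2\,da\le C_u\,2^{-jd}|\theta|_{2,0}^2 .$$

**Proof.** Let $t_1,\dots,t_d$ be the coordinate functions and $t_0=1$. Choose $p_i$ close to $G'(\bar u)t_i$ in $C^1(\Omega)$, and take $U$ and $\rho$ small. The map

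$$a\mapsto v_a:=u_a-u=\textstyle\sum a_ip_i+\mathcal K(u_a)-\mathcal K(u)$$

is $C^1$ into every $C^m(\Omega)$. Its derivative $\partial_{a_i}v_a=G'(u_a)^{-1}p_i$ is close to $t_i$ in $C^1(\Omega)$. Hence $v_a-v_{a'}=|a-a'|\,w$, where $w$ is uniformly bounded in every $C^m(\Omega)$ and is $C^1$-close to an affine function with unit coefficient vector.

Extend the $v_a$ by a linear extension operator that is bounded on every $C^m$. Then, for some $c>0$, all these functions $w$ satisfy $|w|+|\nabla w|\ge c$ on a fixed neighborhood of $\Omega$. Take a smooth $\zeta\ge0$ with compact support in this neighborhood and with $\zeta=1$ on $\Omega$.

Let $\lambda=2^j$. Let $\kappa$ be a real even Schwartz function whose Fourier transform vanishes near $0$ and equals $1$ near $\{\frac12\le|\xi|\le2\}$. For a real function $\beta$ of norm one in $L^2(\{|a|\le\rho\})$,

$$\int\beta(a)I_\theta(u_a)\,da=\int_\Omega\int_{\mathbb R}\theta(t,u(t)+y)R(t,y)\,dy\,dt,$$

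where $R(t,y)=\int\beta(a)\lambda\kappa(\lambda(v_a(t)-y))\,da$. For $y$ outside a fixed interval, $|R|\le C\lambda^{-d}|y|^{-2}$. By Cauchy–Schwarz, it is thus enough to show that $\iint\zeta R^2\le C\lambda^{-d}$. We have

$$\iint\zeta R^2=\lambda\iint\beta(a)\beta(a')\Big[\int\zeta(t)\,(\kappa*\kappa)\big(\lambda|a-a'|w(t)\big)\,dt\Big]da\,da'.$$

Split $\zeta$ with a smooth function of $w$. Where $|w|\ge c/4$, use the decay of $\kappa*\kappa$. Where $|w|\le c/2$, we have $|\nabla w|\ge c/2$, and we integrate by parts $d+2$ times along $\nabla w/|\nabla w|^2$. This is possible because $\kappa*\kappa$ has bounded primitives of all orders. The bracket is therefore at most $C(1+\lambda|a-a'|)^{-d-2}$ in modulus. Young's inequality in $\mathbb R^{d+1}$ gives the bound $C\lambda\cdot\lambda^{-d-1}$. $\square$

**Theorem 2.7.** *Suppose $(\mathbf K_{s,\infty})$ with $s\ge2$. For almost every $f\in C^\infty(\Omega)$, every solution of (1.1) is regular, and the order of method (1.2) there is at least $\min\{4,s+d/2\}$.*

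**Proof.** Put $m=d+1$, $\mathbf E=C^m(\Omega)$ and $q=d/2+3/4$. Fix a noninteger $\sigma$ with $q+1<\sigma<s+d/2$. In particular $\sigma>2$. For $\nu=(\nu_0,\nu')\in\mathbb Z\times\mathbb Z^d$, define

$$A_{j,l,\nu}(u)(x)=\int_\Omega(k_x)_j^{(l)}(t,u(t)+2^{-j}\nu_0)\exp(\mathrm i\nu'\cdot t)\,dt,$$

$$\Sigma_{j,l}(u)^2=\sum_\nu(1+|\nu|)^{-2q}\|A_{j,l,\nu}(u)\|_{\mathbf E}^2 .$$

Call $u$ *good* if $\Sigma_{j,l}(u)=O(2^{j(l-\sigma)})$ for every $l$. This is a Borel condition.

We first show that all solutions are good for almost every $f$. Apply Lemma 2.6 to the real and imaginary parts of $\partial_x^\mu A_{j,l,\nu}(u_a)(x)$ for $|\mu|\le m+d$. Integrate in $x$, and use (2.2) and the Sobolev embedding. Since $2q>d+1$, we get

$$\int_{|a|\le\rho}\Sigma_{j,l}(u_a)^2\,da\le C_l\,2^{2j(l-s)-jd}.$$

Multiplying by $2^{2j(\sigma-l)}$ and summing over $j$ shows that $u_a$ is good for almost every $a$.

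The map $G$ is a homeomorphism near $U$, so the image of the bad points of $U$ is a Borel set. By what we just proved, its intersection with any translate of $\operatorname{span}(p_0,\dots,p_d)$ is null near each of its points, hence null. Its intersection with $C^\infty(\Omega)$ is thus shy. Countably many balls $U$ cover the points where $G'$ is invertible. With Lemma 2.4(a), all solutions are regular and good for almost every $f$.

Let $u^\star$ be such a solution. We claim that

$$\|\mathcal K_j^{(l)}(u^\star+v)\|\le C_l\,2^{j(l-\sigma)}(1+2^j\|v\|_{\mathbf E})^q\qquad(v\in\mathbf E). \tag{2.7}$$

Let $\chi$ be a Schwartz function whose Fourier transform equals $1$ near $[-2,2]$ and is supported in $(-\pi,\pi)$. For a bounded function $\theta$ with spectrum in $[-2^{j+1},2^{j+1}]$, the sampling formula reads

$$\theta(y+v)=\sum_{\nu_0}\theta(y+2^{-j}\nu_0)\chi(2^jv-\nu_0).$$

Let $w=w_1\cdots w_l$ with $\|w_i\|_{\mathbf E}\le1$. Extend $v$ and $w$ to $2\pi$-periodic functions with comparable norms. Let $c_\nu$ be the Fourier coefficient of index $\nu'$ of $w(t)\chi(2^jv(t)-\nu_0)$. By (2.3),

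$$\mathcal K_j^{(l)}(u^\star+v)[w_1,\dots,w_l]=\sum_\nu c_\nu A_{j,l,\nu}(u^\star).$$

Put $L=1+2^j\|v\|_{\mathbf E}$. A derivative of order $r\le m$ of $w\chi(2^jv-\nu_0)$ is at most $C_NL^r(1+|2^jv-\nu_0|)^{-N}$. Also $|\nu_0|\le CL+|2^jv-\nu_0|$. Parseval's identity therefore gives

$$\sum_\nu(1+|\nu|)^{2r}|c_\nu|^2\le CL^{2r}$$

for $r=0$ and $r=m$. By Hölder's inequality this also holds for $r=q$. Cauchy–Schwarz now proves (2.7).

Consider a step with small error $h=\|e\|_{\mathbf E}$. On the ball $\|v\|_{\mathbf E}\le h$, write

$$\mathcal F(u^\star+v)=P_h(v)+R_h(v),\qquad R_h(v)=-\sum_{2^jh>1}\mathcal K_j(u^\star+v).$$

Since $\sigma>q+1$, (2.7) gives $\|R_h\|\le Ch^\sigma$ and $\|R_h'\|\le Ch^{\sigma-1}$. It also gives $\|P_h^{(l)}\|\le C_l(1+h^{\sigma-l})$. So the $\Lambda^{\min\{\sigma,4\}}$ norm of $P_h$ on this ball is bounded independently of $h$.

Because $s\ge2$, we have $\|\eta\|_{\mathbf E}\le Ch^2$, and all points in (2.6) lie within distance $h$ of $u^\star$ in $\mathbf E$. For fixed $e$ and $\eta$, the expressions (2.6) are linear in $F$. The part $P_h$ contributes $O(h^{\min\{\sigma,4\}})$, by the estimates in the proof of Lemma 2.3. The part $R_h$ contributes $O(h^\sigma)$. Hence $\|e_+\|_{\mathbf E}\le Ch^{\min\{\sigma,4\}}$. Apply Lemma 2.4(b) and let $\sigma$ increase to $s+d/2$ along a sequence. $\square$

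**Remarks 2.8.**

1. In Theorems 2.5 and 2.7 it suffices that $\chi(y)k(x,t,y)$ satisfies the hypotheses for every $\chi\in C_c^\infty(\mathbb R)$. Apply the theorems with cutoffs equal to one on $[-N,N]$, $N\in\mathbb N$, and take the union of the shy sets. Thus Theorem 2.5(a) covers all kernels with $k$ and $\partial_yk$ continuous. It also covers $K(x,t)g(y)$ when $g\in C^1$ and $x\mapsto K(x,\cdot)$ is continuous into $L^1$.

2. Suppose that the hypotheses of [1, Theorem 2.1] hold with $\alpha=1$. For the data covered by Theorem 2.5(a), every sequence started in the convergence ball of [1] then has R-order at least four.

3. Under Theorem 2.2(a), the operator $v\mapsto\mathcal F(f+v)$ has bounded derivatives of all orders on balls of $\mathbf E$. So the smoothness assumptions removed in [1] hold for almost every $f$ after this change of space. Any other method whose order is known for smooth operators in Banach spaces keeps that order for starting points that are $\mathbf E$-close to a regular solution.

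4. The theorems do not decide whether a given $f$ is exceptional, and their constants depend on $f$. They concern the equation with exact integrals. No claim is made for a fixed quadrature rule.

## 3. Examples

The examples for optimality reduce to one scalar statement.

**Lemma 3.1.** *Let $1<\sigma<4$ and*

$$\Gamma(c)=\sum_{j\ge1}\operatorname{Re}\big(b_j\exp(\mathrm i2^jc)\big),\qquad|b_j|=2^{-j(\sigma+o(1))}.$$

*Then Jarratt's method has order exactly $\sigma$ at every simple zero $c^\star$ of $F(c)=c-\Gamma(c)$.*

**Proof.** Translating $c$ changes only the arguments of the $b_j$ and adds a constant to $F$. So assume $c^\star=0$. Let $\Phi(e)=e_+$, which is continuous near $0$. Since $\Gamma\in\Lambda^{\sigma'}$ for all $1<\sigma'<\sigma$, Lemma 2.3 gives, for some $\gamma>0$,

$$|\Phi(e)|\le|e|^{\sigma-o(1)},\qquad F'(0)\Phi(e)=Q(e)+O(|e|^{\sigma+\gamma}). \tag{3.1}$$

Here we took $\sigma'$ close to $\sigma$ and used $B-F'(0)=O(|e|^{\min\{\sigma'-1,1\}})$. In particular, the order is at least $\sigma$. By (2.6),

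$$Q(e)=\sum_j\operatorname{Re}\Big(b_j\Big[\big(1-\tfrac{\mathrm i}42^je\big)\exp(\mathrm i2^je)-1-\tfrac{3\mathrm i}42^je\exp(\mathrm i2^je/3)\Big]\Big).$$

Fix $0<\delta<\gamma/\sigma$. Call the two intervals $\pm[h-h^{1+\delta},h]$ *admissible of size $h$*. Let $J$ be one of them, with $h$ small, and put $L=h^{1+\delta}$. For a small fixed $\varepsilon>0$, choose $j$ with $2^j\asymp L^{-1-\varepsilon}$. Take a smooth $\chi\ge0$ supported in $J$, with $\int\chi=1$ and $\|\chi^{(N)}\|_1\le C_NL^{-N}$.

Subtract from $Q$ its value at a point of $J$, and integrate against $\chi(e)\exp(-\mathrm i2^je)$. The frequencies present are $0$, $\pm2^l$ and $\pm2^l/3$. Apart from $2^j$ itself, they are at distance at least $2^j/3$ from $2^j$. Since $\sum2^l|b_l|<\infty$, integration by parts bounds their total contribution by $C_N(2^jL)^{-N}$. This is smaller than any given power of $h$ when $N$ is large. The frequency $2^j$ contributes at least $|b_j|2^jh/16$ in modulus. Therefore

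$$\operatorname{osc}_JQ\ge h^{1+(1+\delta)(1+\varepsilon)(\sigma-1)+o(1)}.$$

For $\varepsilon=0$ the exponent would be $\sigma(1+\delta)-\delta+o(1)$. If $\varepsilon$ is small enough, (3.1) thus shows that the interval $\Phi(J)$ has length at least $h^{\sigma(1+\delta)-\delta/2}$ for small $h$.

Put $h'=\max_J|\Phi|$. Then $h^{\sigma(1+\delta)}\le h'\le h^{\sigma-o(1)}$. So $(h')^{1+\delta}$ is less than the length of $\Phi(J)$, and $\Phi(J)$ contains an admissible interval of size $h'$.

Starting with any small $h_0$, we obtain admissible intervals $J_n$ with $\Phi(J_n)\supset J_{n+1}$. By compactness, some orbit has $e_n\in J_n$ for all $n$. It converges to zero and satisfies $|e_n|\ge\frac12h_0^{(\sigma(1+\delta))^n}$. The order is at most $\sigma(1+\delta)$, and $\delta$ is arbitrarily small. $\square$

In the next three examples $k(x,t,y)=\zeta(t)g_s(y)$, where $\zeta$ is smooth, $s\ge1$ and $g_s$ is given by (1.3). The series (1.3) converges absolutely in $\Lambda^s$, so $(\mathbf K_{s,\infty})$ holds. For constants $c$, we have $\mathcal F(f+c)=c-\Gamma(c)$, where $\Gamma$ has coefficients

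$$b_j=j^{-2}2^{-js}\mu_j(f),\qquad\mu_j(f)=\int_\Omega\zeta(t)\exp(\mathrm i2^jf(t))\,dt.$$

Solutions exist because $\Gamma$ is bounded, and all of them have the form $f+c^\star$. A regular solution gives a simple zero $c^\star$. Started at $f+c_0$, method (1.2) is the scalar method for $c-\Gamma(c)$.

**Example 3.2 (an exceptional set is necessary).** Let $\zeta=1$ and $s=2$, and let $f$ be constant. The equation reduces to $y-g_2(y)=f$, and $|\mu_j|=1$. By Lemmas 2.3 and 3.1, the order is exactly two at every regular solution. By Sard's theorem, all solutions are regular for Lebesgue almost every constant $f$. In particular, the conclusion of Theorem 2.5(a) fails for scalar equations.

**Example 3.3 (Hölder data).** Let $\zeta=1$, $0<H\le1$ and $\sigma=s+d/(2H)<4$. We show that *for almost every $f\in C^{0,H}(\Omega)$ the order is exactly $\sigma$ at every solution.*

By Theorem 2.2(b), for almost every $f$ the periodic function $\Gamma$ lies in $\Lambda^{\sigma'}$ for all $1<\sigma'<\sigma$. Hence $|b_j|\le2^{-j(\sigma-o(1))}$. By Theorem 2.5(b) and Lemma 3.1, it remains to prove the opposite bound.

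Put $M_j=\lceil(j2^j)^{1/H}\rceil$ and $a_j=j^{-2}M_j^{-H}$, so that $\frac12j^{-3}\le2^ja_j\le j^{-3}$. Divide $\Omega$ into $M_j^d$ equal cubes $D$. Let $\phi_D$ be a rescaled copy, supported in $D$, of a fixed nonzero smooth bump with values in $[0,1]$. With independent uniform signs $\epsilon_{j,D}$, put

$$W_j=a_j\sum_D\epsilon_{j,D}\phi_D,\qquad W=\sum_jW_j .$$

Since $\|W_j\|_{C^{0,H}}\le Cj^{-2}$, the law of $W$ has compact support in $C^{0,H}(\Omega)$.

Fix $f\in C^{0,H}(\Omega)$ and condition on $u=f+W-W_j$. Then $\mu_j(f+W)=c_0+\sum_D\epsilon_{j,D}c_D$, where $c_0$ does not depend on the signs in $W_j$ and

$$c_D=\mathrm i\int_D\exp(\mathrm i2^ju)\sin(2^ja_j\phi_D)\,dt .$$

The oscillation of $2^ju$ on $D$ is at most $C_f/j$. Hence, for large $j$, we have $|c_D|\ge2\beta_j$, where $\beta_j=cj^{-3}M_j^{-d}$ and $c>0$ is fixed. Either the real parts or the imaginary parts of at least half of the $c_D$ have modulus at least $\beta_j$.

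By Erdős' theorem [6], a randomly signed sum of $N$ real numbers of modulus at least $\beta$ lies in a given interval of length $\beta$ with probability at most $CN^{-1/2}$. Therefore

$$\mathbb P\big(|\mu_j(f+W)|\le j^{-5}M_j^{-d/2}\big)\le C\big(1+j^{-5}M_j^{-d/2}/\beta_j\big)M_j^{-d/2}\le Cj^{-2}.$$

By the Borel–Cantelli lemma, the Borel set of data with $|\mu_j|\le j^{-5}M_j^{-d/2}$ for infinitely many $j$ is shy. Outside it, $|b_j|\ge2^{-j(\sigma+o(1))}$, as required.

In particular, over the class $(\mathbf K_{2,\infty})$, order four is guaranteed for almost every $f\in C^{0,H}(\Omega)$, $0<H\le1$, if and only if $H\le d/4$.

**Example 3.4 (smooth data).** Let $s\ge2$ and $\sigma=s+d/2<4$. Let $\zeta$ be supported in the interior of $\Omega$ and equal to one near its center $\bar t$. Every $f$ in a small open neighborhood of $|t-\bar t|^2$ in $C^\infty(\Omega)$ has exactly one critical point. This point is nondegenerate and close to $\bar t$. Stationary phase [16, Chapter VIII] gives $|\mu_j(f)|\asymp2^{-jd/2}$. By Lemma 3.1, the order is at most $\sigma$ at every regular solution. A nonempty open set is not shy, so Theorem 2.7 is optimal in this range.

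**Example 3.5 (the number four).** Let $k=k(y)$ be smooth, compactly supported and equal to $y^2$ for $|y|\le1$. If $\|f\|_\infty$ is small, then near $c=0$ the function $F(c)=\mathcal F(f+c)$ is a quadratic polynomial with a small simple zero. In (2.6) we have $Q=0$ and $T=\frac12F''\eta^2$, with $|\eta|\asymp e^2$. So the order is exactly four on an open set of data. Together with Examples 3.3 and 3.4, this proves that no entry of the table in Section 1 can be increased.

**Example 3.6 (a boundary value problem).** For $f\in C[0,1]$, consider

$$u''+g(u)=f'',\qquad u(0)=f(0),\quad u(1)=f(1),$$

in the sense of distributions. This is (1.1) with $k=(\min\{x,t\}-xt)g(y)$. For every $g\in C^1(\mathbb R)$, Theorem 2.5(a) and Remarks 2.8 give order at least four at all solutions, for almost every $f\in C[0,1]$.

If $g$ is locally in $\Lambda^s$, then $(\mathbf K_{s,1})$ holds after a cutoff. So the same conclusion holds for almost every $f\in C^{0,H}[0,1]$ when $g'$ is locally Lipschitz and $H\le1/5$. The function $g(y)=y^3\ln y^2+y^5-y^4$, which motivates [1], is locally in $\Lambda^s$ for every $1\le s<3$. For this function $H\le1/3$ suffices.
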